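# Wavelet estimation of a multifractal function when the wavelet is unknown

Claude

*Autonomous unpublished manuscript*

We estimate a lacunary wavelet series from noisy data when its two hyperparameters and the wavelet that generates it are all unknown. In the observation model of Gamboa and Loubes we determine the minimax rate. It is never slower than their rate $\log n/n$, and it is polynomially faster in an explicit range of parameters. In the usual white noise model we find the smoothness threshold from which the wavelet can be learned at no cost, even in the leading constant of the risk.

*Keywords:* Bayesian statistics; blind estimation; minimax rates; multifractal analysis; wavelet bases

## 1. Introduction

Wavelet estimators work well because many functions have few large wavelet coefficients (Donoho *et al.* 1995). The lacunary wavelet series of Jaffard (2000) are an extreme case. At level $j$, only $[2^{\eta j}]$ coefficients are non-zero. They are placed at random and equal $2^{-\alpha j}$. The resulting function is multifractal: its Hölder exponent varies from point to point.

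Gamboa and Loubes (2005) used this random series as a prior. They observe each coefficient with a Gaussian error of variance $\sigma^2/n$. Their main result, Theorem 3.2, bounds the mean squared $L^2$ error of the truncated posterior mode by $C\log n/n$ when $\alpha<1/2$ and $(\alpha,\eta)$ is known. It also assumes that the function is analysed with the very wavelet that generated it. In any other basis the coefficients no longer take only two values, and the prior no longer describes them.

In this paper the generating wavelet is unknown. It ranges over an infinite-dimensional class of $C^s$ functions and need not be orthogonal. The parameters $\alpha$ and $\eta$ are unknown too. For the observations and the loss of Gamboa and Loubes, we prove that the minimax rate is

$$
\rho_n=\begin{cases}
\log n/n, & \eta<2\alpha,\\
1/n, & \eta=2\alpha,\\
(\log n/n)^{\eta/(2\alpha)}, & 2\alpha<\eta<\alpha+\frac12,\\
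(\log n/n)^{(1+2\alpha-\eta)/(2\alpha)}, & \eta\ge\alpha+\frac12 .
\end{cases}\tag{1.1}
$$

Rates faster than $1/n$ are possible because the fine scales contain many copies of the wavelet. We learn it there and use it to rebuild the coarse scales. In the usual white noise model, we compute the exact asymptotic Bayes risk of a statistician who knows the wavelet and the parameters. For $s>1/2$, this risk can be attained without that knowledge if and only if $s\ge(1+2\alpha-\eta)/(2\eta)$.

Gamboa and Loubes (2007) estimate $(\alpha,\eta)$ for a known wavelet. Gloter and Hoffmann (2010) obtain minimax rates in white noise, in some cases up to logarithms, over Besov-type classes attached to a spectrum of singularities. For a known orthonormal system, sharp results on locating sparse coefficients are due to Butucea *et al.* (2018) and Abraham *et al.* (2024). The Gaussian profile in (4.1) below is the one found in the latter paper. Unknown patterns at unknown locations are studied in convolutional dictionary learning (Singh *et al.* 2018) and multi-target detection (Bendory *et al.* 2019; Little *et al.* 2026). Those models have one scale, whereas here infinitely many scales overlap. To our knowledge, the cost of an unknown wavelet has not been determined before.

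Section 2 describes the models. Section 3 gives the estimator that attains (1.1), and Section 4 treats white noise by a Bayesian procedure. Section 5 lists what remains open. Technical lemmas and all proofs are in the Appendix.

## 2. Multifractal wavelet models

### 2.1. Random series with an unknown wavelet

We work on $\mathbb T=\mathbb R/\mathbb Z$. A *site* is a pair $(j,k)$ with $j\ge0$ and $k\in\mathbb Z/2^j\mathbb Z$. For a compactly supported function $u$ on $\mathbb R$, let $u_{jk}$ be the 1-periodization of $u(2^j\cdot-k)$. The $L^2$ norm is written $\|\cdot\|$.

Fix $s>0$ and a Daubechies wavelet $\varphi$ in the Hölder space $C^s$, supported in $[0,L]$ with $L$ an integer. It is the *analysing* wavelet. For $f$ with zero mean, set $w_{jk}(f)=2^j\langle f,\varphi_{jk}\rangle$, so that

$$f=\sum_{j,k}w_{jk}(f)\varphi_{jk},\qquad \|f\|^2=\sum_{j,k}2^{-j}w_{jk}(f)^2 .$$

Write $\|w(f)\|_\infty=\sup_{j,k}|w_{jk}(f)|$. Fix $M>\|\varphi\|_{C^s}$. The *generating* wavelet belongs to

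$$\Psi=\Big\{\psi:\ \operatorname{supp}\psi\subset[0,L],\ \textstyle\int\psi=0,\ \|\psi\|=1,\ \|\psi\|_{C^s}\le M\Big\}.$$

For a fixed $A\in(0,1)$, let $\Psi_A$ be the set of $\psi\in\Psi$ that satisfy the stability condition

$$\Big\|w\Big(\sum_{j,k}c_{jk}\psi_{jk}\Big)\Big\|_\infty\ge A\sup_{j,k}|c_{jk}|\quad\text{whenever }\sum_j\max_k|c_{jk}|<\infty.\tag{2.1}$$

By Lemma A.1, $\Psi_A$ contains every $\psi\in\Psi$ that is close enough to $\varphi$ in $C^s$. For small $A$ it also contains every orthonormal wavelet in $\Psi$.

The pair $(\alpha,\eta)$ lies in a fixed rectangle

$$K=[\alpha_-,\alpha_+]\times[\eta_-,\eta_+]\subset(0,\min(s,1))\times(0,1).$$

Let $p_j=[2^{\eta j}]$, and let $S=(S_j)_{j\ge0}$ consist of independent uniform subsets of $\mathbb Z/2^j\mathbb Z$ with $\#S_j=p_j$. The site $(j,k)$ is *active* if $k\in S_j$. For $\theta=(\psi,\alpha,\eta)$, the function to be estimated is

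$$f=f_{\theta,S}=\sum_{j\ge0}2^{-\alpha j}\sum_{k\in S_j}\psi_{jk}.\tag{2.2}$$

The case $\psi=\varphi$ is the Bernoulli constrained model of Gamboa and Loubes (2005).

### 2.2. Observations

With independent standard Gaussian variables $z_{jk}$, independent of $S$, we observe

$$d_{jk}=w_{jk}(f)+\sigma n^{-1/2}2^{\kappa j/2}z_{jk}.\tag{2.3}$$

The choice $\kappa=0$ is the model of Gamboa and Loubes. Since $\varphi_{jk}$ is not normalized in $L^2$, the usual white noise model $Y=f+\sigma n^{-1/2}\dot W$ corresponds to $\kappa=1$. The noise level is known, and we take $\sigma=1$.

The expectation $\mathrm E_\theta$ is over both $S$ and the noise. Constants $c,C>0$ may depend on $(\alpha,\eta)$ and the fixed quantities above, but not on $n$, $\psi$ or $S$. The terms $o(1)$ are uniform in $\psi$ and $S$, and $n$ is always large. We fix $\beta,\gamma>0$ with

$$\alpha_++\gamma<\beta<\min(s,1),\qquad \eta_++2\gamma<1 .$$

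## 3. Estimation in the model of Gamboa and Loubes

In this section $\kappa=0$.

### 3.1. Locating the active sites

Set

$$b=\lceil(\log n)^{1/4}\rceil,\quad j_1=\lceil(\log n)^{1/2}\rceil,\quad j_2=[\tfrac13\log_2n],\quad H=\lceil\alpha_-^{-2}\log_2n\rceil,\quad \tau=2\sqrt{H/n}.$$

The *window* $V(j,k)$ is the set of sites $(i,l)$ with $|i-j|\le2b$ and $\operatorname{dist}_{\mathbb T}(l2^{-i},k2^{-j})\le2^{3b-j}$. A site is *crowded* if its window contains at least two active sites. We call $S$ *scattered* if, for $j=j_1$ and $j=j_2$, fewer than $\#S_j/2$ sites of level $j$ are crowded.

A *candidate* is a pair $(\theta',S')$ with $\theta'=(\psi',\alpha',\eta')\in\Psi_A\times K$, $\#S'_j=[2^{\eta'j}]$ for all $j$, and $S'$ scattered. Translating the wavelet by an integer and all active sites by the opposite integer leaves (2.2) unchanged. The next lemma shows that this is the only ambiguity in the sites above the noise level.

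**Lemma 3.1.** *Let $(\theta,S)$ and $(\theta',S')$ be candidates with $\|w(f_{\theta,S}-f_{\theta',S'})\|_\infty\le2\tau$. Then $|\alpha-\alpha'|=o(1/\log n)$, uniformly over such pairs. Moreover, there is an integer $t$ with $|t|\le L$ such that*

$$S'_j=S_j+t\qquad\text{whenever }2^{-\alpha j}\ge4\tau/A .$$

We therefore choose a candidate $(\theta',S')$ such that

$$|d_{jk}-w_{jk}(f_{\theta',S'})|<\tau\qquad\text{for all } j\le H\text{ and all }k.\tag{3.1}$$

To make the choice measurable, fix a sequence of candidates whose vectors $(w_{jk})_{j\le H}$ are dense among those of all candidates, and take the first one that satisfies (3.1).

### 3.2. Estimating the wavelet and the intensity

Let $\bar\alpha$ be $\alpha'$ rounded up to a multiple of $1/H$. Let $\bar J$ be the largest $j$ with $2^{-\bar\alpha j}\ge5\tau/A$, and let $\mathcal J=\{j:(1-\gamma)\bar J\le j\le\bar J\}$. Write $p'_j=\#S'_j$. Put $c_{jk}=1/p'_j$ for $k\in S'_j$, and $c_{jk}=-1/(2^j-p'_j)$ otherwise. For a function $g$ on $\mathbb T$, define

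$$U_jg(x)=\sum_kc_{jk}\big\{g(2^{-j}(k+x))-g(2^{-j}(k-L))\big\},\qquad x\in[-L,2L],$$

and set $U_jg=0$ elsewhere. Averaging the detected copies of a pattern is a classical idea (see Bendory *et al.* 2020). Here the increments and the negative weights reduce the interference from other scales. Set

$$\tilde f=\sum_{j\le H}\sum_kd_{jk}\varphi_{jk},\qquad u=\sum_{j\in\mathcal J}p'_j2^{-\bar\alpha j}U_j\tilde f,\qquad G(a)=\sum_{j\in\mathcal J}p'_j2^{-(\bar\alpha+a)j}.$$

Let $\hat\psi=u/\|u\|$, and let $\hat\alpha$ minimize $|G(a)-\|u\||$ over $[\alpha_-,\alpha_+]$. Our estimator is

$$\hat f_n=\begin{cases}\displaystyle\sum_{j\le\bar J}2^{-\hat\alpha j}\sum_{k\in S'_j}\hat\psi_{jk}&\text{if }G(\bar\alpha)\ge1,\\[2mm] \tilde f&\text{otherwise,}\end{cases}$$

projected onto a fixed $L^2$ ball that contains all the functions (2.2). If some step is undefined, we set $\hat f_n=0$. The construction does not use $\psi$, $\alpha$ or $\eta$.

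**Theorem 3.2.** *Let $\kappa=0$ and let $\rho_n$ be given by (1.1). For every $(\alpha,\eta)\in K$,*

$$c\rho_n\le\inf_{\hat f}\sup_{\psi\in\Psi_A}\mathrm E_\theta\|\hat f-f\|^2\le\sup_{\psi\in\Psi_A}\mathrm E_\theta\|\hat f_n-f\|^2\le C\rho_n .$$

*The infimum is over all estimators, including those that use $(\alpha,\eta)$.*

*Remark 3.1.* Since $\rho_n\le\log n/n$, the single choice $\psi=\varphi$ recovers the bound of Gamboa and Loubes, without the condition $\alpha<1/2$. Their simulations use $(\alpha,\eta)=(0.1,0.4)$ and $(0.05,0.5)$, for which $\rho_n$ is $(\log n/n)^2$ and $(\log n/n)^5$. When $\eta<2\alpha$, the linear estimator $\tilde f$ suffices, and the content of the theorem is the lower bound.

*Remark 3.2.* Suppose that $\psi=\varphi$ and $(\alpha,\eta)$ are known. Thresholding at $2^{-\alpha j-1}$ on the levels with $2^{-\alpha j}\ge2\tau$ gives the rate

$$\rho^0_n=(\log n/n)^{(1+2\alpha-\eta)/(2\alpha)},$$

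and the proof of Theorem 3.2 shows that it is optimal. So ignorance of $\theta$ leaves the rate unchanged exactly when $\eta\ge\alpha+1/2$.

## 4. Bayesian estimation in white noise

Now $\kappa=1$, and condition (2.1) is not needed. With $\Phi$ the standard normal distribution function, define

$$R_n=\sum_{j\ge0}2^{-(1+2\alpha-\eta)j}\,\Phi\big(\sqrt{2\lambda_j}-\mu_j\big),\qquad \mu_j=\sqrt n\,2^{-(\alpha+1/2)j},\quad\lambda_j=(1-\eta)j\log2 .\tag{4.1}$$

Let $J$ be the largest $j$ with $\mu_j^2\ge\lambda_j$. We will see that $R_n\asymp(\log n/n)^{1-\eta/(1+2\alpha)}$.

Let $1/\log n\le\delta\le1/2$ and $n_1=(1-\delta)n$. As in Nemirovski (2000), we split the observation with an independent white noise $\dot W'$:

$$Y_1=Y+\sqrt{\delta/n_1}\,\dot W',\qquad Y_2=Y-\sqrt{(1-\delta)/(\delta n)}\,\dot W'.$$

Given $f$, these are independent observations with noise variances $1/n_1$ and $1/(\delta n)$.

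Put $\varepsilon_n=n^{-s/(2s+1)}$. The class $\Psi$ has an $\varepsilon_n$-net for the supremum norm, contained in $\Psi$, of log-cardinality at most $C\varepsilon_n^{-1/s}=Cn\varepsilon_n^2$ (Kolmogorov and Tikhomirov 1959). We define a prior $\pi$ on a finite set of indices $\omega$ in two stages. First draw $\psi'$ uniformly from this net, and $(\alpha',\eta')$ uniformly from a grid of mesh $1/n$ in $K$. Let $\mu'_j,\lambda'_j,J'$ be the quantities above for $(n_1,\alpha',\eta')$. Then draw uniformly a family $(S'_j)_{j\le J'-b}$ with $\#S'_j\le2^{\eta'j+1}$.

Each $\omega$ is completed using $Y_1$. For $x=(j,k)$, put $h_x=2^{-\alpha'j}\psi'_{jk}$ and $I_x=2^{-j}[k,k+L]\subset\mathbb T$. Two distinct sites are *neighbours* if their intervals meet. Let $g$ be the sum of the $h_x$ over the sites of $S'$. Let $\mathcal B$ be the set of sites with $J'-b<j\le J'$, and put

$$\Lambda_x=n_1\big\{\langle Y_1-g,h_x\rangle-\tfrac12\|h_x\|^2\big\},\qquad x\in\mathcal B .$$

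We *keep* $x=(j,k)\in\mathcal B$ if $\Lambda_x>\lambda'_j$ and $\Lambda_x>\Lambda_y$ for all its neighbours $y\in\mathcal B$. Set $g_\omega=g+\sum_{x\text{ kept}}h_x$. The estimator is the tempered posterior mean

$$\hat f_{n,\delta}=\sum_\omega\hat\pi_\omega g_\omega,\qquad\hat\pi_\omega\propto\pi_\omega\exp\Big\{\frac{\delta n}4\big(2\langle Y_2,g_\omega\rangle-\|g_\omega\|^2\big)\Big\}.$$

It does not use $\theta$. Averaging over $\dot W'$ removes the randomization and does not increase the risk.

**Theorem 4.1.** *Let $\kappa=1$ and $(\alpha,\eta)\in K$.*

(a) *Every estimator, even one that uses $\theta$, satisfies $\mathrm E_\theta\|\hat f-f\|^2\ge(1-o(1))R_n$ for every $\psi\in\Psi$.*

(b) *Every estimator satisfies $\sup_{\psi\in\Psi}\mathrm E_\theta\|\hat f-f\|^2\ge c\,n^{-2s/(2s+1)}$.*

(c) *We have*
$$\sup_{\psi\in\Psi}\mathrm E_\theta\|\hat f_{n,\delta}-f\|^2\le(1+\delta+o(1))R_{(1-\delta)n}+C\delta^{-1}n^{-2s/(2s+1)} .$$

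**Corollary 4.2.** *The minimax risk over $\Psi$ has order $R_n+n^{-2s/(2s+1)}$, and $\hat f_{n,1/2}$ attains this order. If $s>1/2$, the minimax risk is $(1+o(1))R_n$ if and only if*

$$s\ge s^*=\frac{1+2\alpha-\eta}{2\eta}.$$

*In that case it is attained by $\hat f_{n,\delta}$ with $\delta=(\log n)^{-1/2}/\log\log n$.*

*Remark 4.1.* The threshold $s^*$ is the right endpoint of the spectrum of pointwise $L^2$ exponents of a lacunary wavelet series (Abry *et al.* 2015). In this sense, the wavelet is learned for free when it is at least as smooth as the series is at its smoothest points.

## 5. Concluding remarks

Both estimators search over very large sets, and we do not know whether a polynomial-time method attains the same risks. For $\kappa=0$ we obtain the rate but not the constant. We have not treated the Gaussian extension of Gamboa and Loubes, in which the amplitudes are random. Finally, our risks average over the positions $S$. The proofs rely on the rarity of clusters, so they do not cover arbitrary positions.

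## Appendix

### A.1. Technical lemmas

The first lemma is a form of the classical almost-diagonal estimate (Frazier and Jawerth 1990).

**Lemma A.1.** *Let $u,v\in C^\beta$ have zero integral and support in $[-D,D]$. If $g=\sum_{i,l}c_{il}u_{il}$ in $L^2$, then*

$$2^j|\langle g,v_{jk}\rangle|\le C_D\|u\|_{C^\beta}\|v\|_{C^\beta}\sum_i2^{-\beta|i-j|}\max_l|c_{il}|.\tag{A.1}$$

*For any $v\in L^2$ supported in $[-D,D]$ and any set $E\subset\mathbb Z/2^j\mathbb Z$,*

$$\Big\|\sum_{k\in E}v_{jk}\Big\|^2\le C_D2^{-j}\,\#E\,\|v\|^2.\tag{A.2}$$

In particular, $|w_{jk}(f_{\theta,S})|\le C2^{-\alpha j}$. Taking $u=\varphi$ gives $2^j|\langle g,v_{jk}\rangle|\le C\|v\|_{C^\beta}\|w(g)\|_\infty$.

**Lemma A.2.** *Let $T$ be a uniform subset of $\mathbb Z/Q\mathbb Z$ of size $p$, with $1\le p\le Q/2$. Let $c_k=1/p$ on $T$ and $c_k=-1/(Q-p)$ elsewhere.*

(i) *For fixed reals $x_k$, the sum $\sum c_kx_k$ is centred, with variance at most $4\sum x_k^2/(pQ)$.*

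(ii) *Let $\Gamma(m)=\sum_kc_k1_{k-m\in T}$. Then $\Gamma(0)=1$, and $\mathrm E\Gamma(m)^2\le C/Q$ for $m\not\equiv0$.*

**Lemma A.3.** *For $j\ge j_1$, the number $\nu_j$ of crowded sites of level $j$ satisfies*

$$\mathrm E\nu_j\le2^{(2\eta-1)j+Cb},\qquad P(\nu_j\ge p_j/2)\le\exp(-2^{\eta j-Cb}).$$

*Hence the probability that $S$ is not scattered is smaller than any power of $1/n$.*

For the lower bounds we use independent blocks (Johnstone 2019). If $p_jq\le2^j$, we may generate $S_j$ by drawing $p_j$ disjoint blocks of $q$ sites uniformly, and then one uniform site in each block. The last lemma concerns a single block. We write $\mathrm{Hel}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|$ for the Hellinger distance.

**Lemma A.4.** *Let $I$ be uniform on $\{1,\dots,q\}$. Let $Q_v$ be the law of $X_k=1_{k=I}\,v+Z_k$, $k\le q$, where the $Z_k$ are independent standard Gaussian vectors, independent of $I$.*

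(i) *If $v=\mu$ is a scalar and $q,\mu\to\infty$, the quadratic Bayes risk for $(1_{k=I})_{k\le q}$ is at least $\Phi(\sqrt{2\log q}-\mu)-o(1)$.*

(ii) *If $|v|^2,|v'|^2\le2\mu^2$, then $\mathrm{Hel}^2(Q_v,Q_{v'})\le Cq^{-1}e^{C_*\mu^2}|v-v'|^2$, with absolute constants $C,C_*$.*

### A.2. Proofs

**Proof of Lemma 3.1.** Write $f$ and $f'$ for the two series. Let $j\in\{j_1,j_2\}$, and let $v$ have zero integral, with support and $C^\beta$ norm bounded independently of $n$. Lemma A.1 gives

$$2^j|\langle f-f',v_{jk}\rangle|\le C\tau=o(2^{-j}).\tag{A.3}$$

The sites outside $V(j,k)$ contribute $o(2^{-\alpha j})$ to $2^j\langle f,v_{jk}\rangle$. Indeed, those with $|i-j|\le2b$ miss the support of $v_{jk}$, and the others contribute at most $C\sum_{|i-j|>2b}2^{-\alpha i-\beta|i-j|}$. The same holds for $f'$ with $\alpha'$.

*Step 1: a first bound on $\alpha-\alpha'$.* Take $j=j_2$ and a site $k\in S_j$ that is not crowded for $S$. Then $2^j\langle f,\psi_{jk}\rangle=(1+o(1))2^{-\alpha j}$, while $2^j|\langle f',\psi_{jk}\rangle|\le C2^{-\alpha'j}$. By (A.3) and symmetry, $|\alpha-\alpha'|\le C/\log n$.

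*Step 2: matching the wavelets.* We show that, for some integer $|t|\le L$,

$$\|\psi-\psi'(\cdot-t)\|=o(1),\qquad|\alpha-\alpha'|=o(1/\log n).\tag{A.4}$$

This claim is symmetric, so assume $\eta\ge\eta'$. For $j\in\{j_1,j_2\}$, fewer than $\#S_j$ sites of level $j$ are crowded for $S$ or for $S'$. Choose $k\in S_j$ crowded for neither.

By (A.3), $2^j\langle f',\psi_{jk}\rangle=(1+o(1))2^{-\alpha j}$. So $V(j,k)$ contains exactly one active site of $S'$, say at level $j+m$, and this site accounts for the main term. Its contribution is at most $C2^{-\alpha j}2^{-(\beta-\alpha_+)|m|}$, so $m$ is bounded. In the variable $y=2^jx-k$, the corresponding term of $f'$ is $2^{-\alpha j}\chi(y)$, where

$$\chi(y)=a\,\psi'(2^my-t),\qquad a=2^{(\alpha-\alpha')j-\alpha'm}.$$

The number $t$ is bounded because the supports meet, and it is an integer if $m=0$. Apply (A.3) with $v=\psi-\chi$. This gives $\|\psi-\chi\|^2=o(1)$, and hence $a2^{-m/2}=\|\chi\|\to1$.

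For $j=j_1$, Step 1 gives $(\alpha-\alpha')j\to0$. Thus $m=0$ and $a\to1$, which proves the first part of (A.4). In particular, the probability densities $\psi^2$ and $\psi'^2$ have variances that differ by $o(1)$. These variances are bounded below, because the densities are bounded by $M^2$.

For $j=j_2$, the variance of the density $\chi^2/\|\chi\|^2$ is $4^{-m}$ times that of $\psi'^2$. It also differs by $o(1)$ from that of $\psi^2$. So again $m=0$ and $a\to1$, which proves the second part of (A.4).

*Step 3: matching the sites.* Put $\psi''=\psi'(\cdot-t)$ and $S''_j=S'_j-t$. Then $f'$ is the series built on $\psi''$, $\alpha'$ and $S''$. Bounded subsets of $C^s$ with a common compact support are relatively compact in $C^\beta$. So (A.4) implies $\|\psi-\psi''\|_{C^\beta}=o(1)$.

Let $g=f_{\theta,S''}$. The difference $|2^{-\alpha i}-2^{-\alpha'i}|$ is $o(1)2^{-\alpha i}$ for $i\le H$, and at most $1/n$ for $i>H$. By (A.1), $|w_{il}(g-f')|\le o(1)2^{-\alpha i}+C/n$. Therefore

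$$|w_{il}(f-g)|\le3\tau+o(1)2^{-\alpha i}\qquad\text{for all }i,l.\tag{A.5}$$

Let $j$ be the first level, if any, with $S_j\ne S''_j$. By (2.1), $\|w(f-g)\|_\infty\ge A2^{-\alpha j}$. For $i<j$, (A.1) gives $|w_{il}(f-g)|\le C2^{-\beta(j-i)}2^{-\alpha j}$. This is at most $A2^{-\alpha j}/2$ once $j-i$ exceeds a constant. Using (A.5) on the remaining levels, we get $A2^{-\alpha j}\le3\tau+o(1)2^{-\alpha j}$. Hence $2^{-\alpha j}<4\tau/A$. □

**Proof of Theorem 3.2, upper bound.** Let $\mathcal E$ be the event that $S$ is scattered and $|z_{jk}|<2\sqrt H$ for all $j\le H$ and all $k$. By Lemma A.3 and a union bound, $P(\mathcal E^c)\le Cn^{-1/\alpha_-}\le C\rho_n$. The final projection makes the loss bounded and does not increase it. So it suffices to study the unprojected estimator on $\mathcal E$.

On $\mathcal E$, a candidate satisfying (3.1) exists. Lemma 3.1 applies to it, since the coefficients with $j>H$ are $O(1/n)$. Consequently

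$$|\bar\alpha-\alpha|\le2/H,\qquad 2^{-\alpha\bar J}\asymp\tau,\qquad S'_j=S_j+t\quad(j\le\bar J),$$

and

$$G(\bar\alpha)\asymp G(\alpha)\asymp\sum_{j\in\mathcal J}2^{(\eta-2\alpha)j}.\tag{A.6}$$

If $\eta<2\alpha$, this sum tends to zero, so the estimator is $\tilde f$. Its risk is at most $(H+1)/n+C2^{-2\alpha H}\le C\rho_n$.

Assume now that $\eta\ge2\alpha$, so that $G(\bar\alpha)\to\infty$. Put $\psi^t=\psi(\cdot+t)$ and $\Delta=\|u/G(\alpha)-\psi^t\|$. Then $\|\hat\psi-\psi^t\|\le2\Delta$ and $|G(\hat\alpha)/G(\alpha)-1|\le2\Delta$. Since $(\log G)'\le-\log2$, we get $|\hat\alpha-\alpha|\le C\Delta$. The function $f$ is the series built on $\psi^t$ and the sets $S_j+t$. Summing (A.2) over the levels gives, on $\mathcal E$,

$$\|\hat f_n-f\|^2\le C\Delta^2+C2^{-(1+2\alpha-\eta)\bar J}\le C\Delta^2+C\rho_n^0.\tag{A.7}$$

On $\mathcal E$, the pair $(t,\bar\alpha)$ lies in a deterministic set of bounded size. So it is enough to bound $\mathrm E\Delta^2$ for each fixed pair, with $S'_j$ replaced by $S_j+t$ and without restricting to $\mathcal E$. We have

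$$\frac u{G(\alpha)}=\sum_{j\in\mathcal J}a_j2^{\alpha j}U_j\tilde f,\qquad a_j=\frac{p_j2^{-(\bar\alpha+\alpha)j}}{G(\alpha)},\qquad\sum_{j\in\mathcal J} a_j=1 .$$

Let $F_j$ be the level-$j$ term of (2.2), and let $\xi=n^{-1/2}\sum_{i\le H}\sum_lz_{il}\varphi_{il}$. Decompose

$$\tilde f=F_j+(f-F_j)+\xi+(\tilde f-f-\xi).$$

We bound the four contributions uniformly in $x\in[-L,2L]$.

*The same level.* With $\Gamma$ as in Lemma A.2,

$$2^{\alpha j}U_jF_j(x)=\sum_{|m|\le3L}\Gamma(m)\{\psi^t(x+m)-\psi^t(m-L)\}.$$

The term $m=0$ is $\psi^t(x)$. The rest has second moment at most $C2^{-j}\le C2^{-(\eta+2\gamma)j}$.

*The other levels.* An increment $F_i(y)-F_i(y')$ involves a bounded number of sites, each active with probability at most $2^{-(1-\eta)i}$. Its $L^2(P)$ norm is therefore at most

$$C2^{-\alpha i-(1-\eta)i/2}(2^i|y-y'|)^{\alpha+\gamma}.$$

The sum of these bounds over $i$ is at most $C|y-y'|^{\alpha+\gamma}$. Since $f-F_j$ is independent of $S_j$, Lemma A.2(i) gives

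$$\mathrm E\{2^{\alpha j}U_j(f-F_j)(x)\}^2\le C2^{-(\eta+2\gamma)j}.$$

We have $(\eta+2\gamma)(1-\gamma)\ge\eta+\gamma$. By convexity, these first two errors contribute at most $C2^{-(\eta+\gamma)\bar J}$ to $\mathrm E\Delta^2$.

*The noise.* We have $\mathrm E\xi(y)^2\le C\log n/n$ for every $y$. Given $\xi$, the variables $U_j\xi(x)$, $j\in\mathcal J$, are independent and centred. By Lemma A.2(i), they contribute at most

$$C\sum_{j\in\mathcal J}a_j^22^{2\alpha j}\frac{\log n}{np_j}\le\frac{C\log n}{nG(\alpha)}.$$

*The truncation.* We have $\|\tilde f-f-\xi\|_\infty\le Cn^{-1/\alpha_-}$, $\sum_k|c_{jk}|=2$ and $2^{\alpha j}\le C\sqrt n$. This part contributes at most $Cn^{1-2/\alpha_-}\le Cn^{-1/\alpha_-}$.

By (A.6), $\log n/(nG(\alpha))$ has order $1/n$ if $\eta=2\alpha$, and order $(\log n/n)^{\eta/(2\alpha)}$ if $\eta>2\alpha$. The other contributions are smaller. Together with (A.7), this proves the upper bound. □

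**Proof of Theorem 3.2, lower bound.** First let $\psi=\varphi$. Put $\mu_j=\sqrt n2^{-\alpha j}$ and $q_j=[2^j/p_j]$, and let $j$ be the first level with $\mu_j^2\le\log q_j$. Then $\mu_j^2\asymp\log n$. Generate $S_j$ with blocks of size $q_j$ and reveal the blocks. By Lemma A.4(i), every estimator has risk at least

$$(1-o(1))\,p_j2^{-(1+2\alpha)j}\asymp\rho_n^0 .$$

This settles the case $\eta\ge\alpha+1/2$.

For the other cases we use Assouad's method (see Tsybakov 2009). We set it up for both values of $\kappa$, with $\mu_j=\sqrt n2^{-(\alpha+\kappa/2)j}$. For a finite set $\mathcal M$ of positive integers, a number $r>0$ and independent uniform signs $e_{ml}$, let

$$\psi_e=a_0\varphi+r\sum_{m\in\mathcal M}\sum_{l=0}^{2^m-1}e_{ml}\varphi(2^m\cdot-l),\qquad a_0=(1-r^2\#\mathcal M)^{1/2}.$$

This function has zero integral, unit norm and support in $[0,L]$. It belongs to $\Psi_A$ if $r\sum_{m\in\mathcal M}2^{sm}$ is below a small constant, since it is then close to $\varphi$ in $C^s$.

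Rescale the observations to have unit variance. An active site $(j,k)$ then adds the vector

$$v_j=\mu_j\big(a_0,(2^{-\kappa m/2}re_{ml})_{m,l}\big)$$

to the coordinates $(j,k)$ and $(j+m,2^mk+l)$. Distinct sites of one level use disjoint sets of coordinates.

Fix $(m,l)$. Reveal all the other signs, and reveal $S_j$ for $j\le J_0$, where $J_0\ge\max\mathcal M$. Since $S_0=\{0\}$, the coefficient $w_{ml}(f)$ equals $re_{ml}$ plus a known quantity. Suppose that the two conditional laws $P_\pm$ of the data, for $e_{ml}=\pm1$, always satisfy

$$\mathrm{Hel}(P_+,P_-)\le\tfrac12.\tag{A.8}$$

Their total variation distance is then at most $1/2$, so the Bayes risk for $w_{ml}(f)$ is at least $r^2/4$. Summing with the weights $2^{-m}$ bounds the minimax risk below by

$$r^2\,\#\mathcal M/4.\tag{A.9}$$

To check (A.8), first flip $e_{ml}$ in the terms of levels $j\le J_0$ only. Each active site changes a different coordinate. This is a Gaussian shift, and it moves the law by a Hellinger distance of at most

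$$r2^{-\kappa m/2}\Big(\sum_{j\le J_0}p_j\mu_j^2\Big)^{1/2}.\tag{A.10}$$

Now let $\kappa=0$ and $\eta<\alpha+1/2$. Put

$$N=\log n/\rho_n\ge n,\qquad r=c_0N^{-1/2},\qquad\mathcal M=\{1,\dots,[\log_2n/(4s+4)]\}.$$

Then $\psi_e\in\Psi_A$ and $|v_j|^2\le2\mu_j^2$. Let $J_0$ be the largest $j$ with $e^{C_*\mu_j^2}\ge2^{(1-\eta)j}$. We have $\mu_{J_0}^2\asymp\log n$, $J_0\ge\max\mathcal M$ and $\sum_{j\le J_0}p_j\mu_j^2\asymp N$. So (A.10) is at most $Cc_0$.

Next flip the sign at the hidden levels $j>J_0$, one level at a time. At the step for level $j$, the other levels add an independent signal with the same law on both sides, which cannot increase the distance. Reveal blocks of size $q_j$ at level $j$. The squared Hellinger distance is subadditive over products, so by Lemma A.4(ii) the squared length of this step is at most

$$Cp_jq_j^{-1}e^{C_*\mu_j^2}\mu_j^2r^2\le Cr^2n\,2^{(2\eta-1-2\alpha)j}\,2^{(1-\eta)J_0}.$$

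Since $2\eta-1-2\alpha<0$, the lengths of all these steps sum to at most

$$Cr\big(n2^{(\eta-2\alpha)J_0}\big)^{1/2}\le Cr\sqrt N=Cc_0 .$$

The observations up to any given level involve finitely many steps, and the Hellinger distance is the limit of its restrictions to these observations. Thus (A.8) holds for small $c_0$. Finally, (A.9) has order $\log n/N=\rho_n$. □

**Proof of Theorem 4.1.** We first describe the sum (4.1). We have $\mu_J^2\asymp\log n$. For $j>J$, the factor $\Phi(\sqrt{2\lambda_j}-\mu_j)$ tends to 1 uniformly. For $j=J-m$ with $m\ge6$, we have $\mu_j^2\ge2^m\lambda_J$, and the factor is at most $e^{-\mu_j^2/8}$. For every $c>0$,

$$\sum_{m\ge6}2^{3m}\exp(-c2^m\log n)\to0.\tag{A.11}$$

Hence

$$R_n\asymp2^{-(1+2\alpha-\eta)J}\asymp\frac{2^{\eta J}\log n}n\asymp\Big(\frac{\log n}n\Big)^{1-\eta/(1+2\alpha)}.\tag{A.12}$$

The levels $j\le J-6$ contribute $o(R_n)$. The levels $j>J+m$ contribute $O(2^{-cm}R_n)$.

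*Part (a).* Fix $m_0\ge6$. For $|j-J|\le m_0$, generate $S_j$ with blocks of size $q_j=[2^j/(p_j\log n)]$. Call a block member *clean* if none of its neighbours on these levels belongs to a block. It has a bounded number of such neighbours, and each lies in a block with conditional probability $O(1/\log n)$.

Call a block *good* if at least half of its members are clean and its active site is clean. By Markov's inequality, each block is good with probability $1-o(1)$.

Reveal all the other levels, all the blocks, which blocks are good, and the active sites of the remaining blocks. The active sites of the good blocks are then independent and uniform among their clean members. The corresponding functions $\psi_{jk}$ have disjoint supports. After subtracting the known part of $f$, each good block is therefore an independent copy of the experiment in Lemma A.4(i), with $\mu=\mu_j$ and $q_j/2\le q\le q_j$.

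Since $\sqrt{2\log q}=\sqrt{2\lambda_j}+o(1)$, the Bayes risk is at least

$$(1-o(1))\sum_{|j-J|\le m_0}p_j2^{-(1+2\alpha)j}\big\{\Phi(\sqrt{2\lambda_j}-\mu_j)-o(1)\big\}\ge\big(1-C2^{-cm_0}-o(1)\big)R_n .$$

As $m_0$ is arbitrary, (a) follows.

*Part (b).* Use the family $\psi_e$ with $\kappa=1$, $\mathcal M=\{m\}$, $2^m\asymp n^{1/(2s+1)}$ and $r=c_02^{-sm}$. Reveal all of $S$, so that $J_0=\infty$. Since $\sum_jp_j\mu_j^2\le Cn$, the bound (A.10) is at most $Cc_0$. For small $c_0$, (A.9) gives (b).

*Part (c).* We use the following inequality of Dalalyan and Tsybakov (2008), which builds on Leung and Barron (2006). Suppose that $f$ is observed in Gaussian white noise of variance $v$, and let $(g_\omega)$ be a fixed finite family with prior $\pi$. The average of the $g_\omega$ with weights proportional to $\pi_\omega\exp\{(2\langle Y,g_\omega\rangle-\|g_\omega\|^2)/(4v)\}$ has risk at most

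$$\min_\omega\big\{\|g_\omega-f\|^2+4v\log(1/\pi_\omega)\big\}.$$

This is their finite-dimensional bound, applied in the span of $f$ and the $g_\omega$. We use it conditionally on $(S,Y_1)$, with $v=1/(\delta n)$.

Choose $\omega$ with $\|\psi'-\psi\|_\infty\le\varepsilon_n$, with $\alpha',\eta'$ within $1/n$ of $\alpha,\eta$, and with $S'_j=S_j$ for $j\le J'-b$. The triple $\theta'=(\psi',\alpha',\eta')$ is deterministic, and $|J'-J|\le C$. By (A.12),

$$\frac4{\delta n}\log\frac1{\pi_\omega}\le\frac C{\delta n}\big(n\varepsilon_n^2+2^{\eta(J-b)}\log n\big)\le\frac{C\varepsilon_n^2}\delta+o(R_n).$$

Let $f'$ be the series built on $\psi'$, $\alpha'$ and the true $S$. By (A.2), $\|f-f'\|\le C\varepsilon_n$, so

$$\|g_\omega-f\|^2\le(1+\delta)\|g_\omega-f'\|^2+C\varepsilon_n^2/\delta .$$

It remains to prove that

$$\mathrm E\|g_\omega-f'\|^2\le(1+o(1))R_{n_1}.\tag{A.13}$$

From now on we write $\mu_j,\lambda_j$ for $\mu'_j,\lambda'_j$. Let $\mathcal B^+$ be the set of sites with $J'-b<j\le J'+b$. By (A.2), the levels above $J'+b$ contribute a function of squared norm $o(R_n)$ to $f'$.

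Interpolation gives $\|\psi-\psi'\|_{C^\beta}\le n^{-c}$. Apply (A.1) to $f-f'$ and to the levels of $f'$ above $J'+b$. With $\zeta=2^{-\beta b}$, we obtain, for $x=(j,k)\in\mathcal B$,

$$\Lambda_x=n_1\sum_{y\in\mathcal B^+\text{ active}}\langle h_y,h_x\rangle-\frac{\mu_j^2}2+\mu_jZ_x+O(\zeta\mu_j^2).\tag{A.14}$$

Here $Z_x$ is the standardized noise of $Y_1$ in the direction $h_x$. It is independent of $S$, and the bound on the remainder is deterministic. Put

$$T_j=\frac{\lambda_j}{\mu_j}+\Big(\frac12-C\zeta\Big)\mu_j\ge\max\Big\{\sqrt{2\lambda_j(1-2C\zeta)},\ \frac{\mu_j}3\Big\}.$$

An *error* is an inactive site that is kept, or an active site of $\mathcal B^+$ that is not kept. We assign each error to the first of five classes that applies. A class is *negligible* if its contribution to $g_\omega-f'$ has expected squared norm $o(R_n)$. Since $2^{O(b)}=n^{o(1)}$, (A.2) shows that any class of expected size at most $n^{-c}2^{\eta J}$ is negligible.

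*1. Crowded sites.* This class is negligible by Lemma A.3.

*2. Sites of $\mathcal B$ wrongly kept against an active neighbour in $\mathcal B$, or active and beaten by a neighbour.* Such an error gives neighbours $x,y\in\mathcal B$ with $y$ active and $\Lambda_x\ge\Lambda_y$, one of which is not crowded. Then $y$ is the only active site of $\mathcal B^+$ whose interval meets $I_x\cup I_y$. Let $D^2=n_1\|h_x-h_y\|^2$. We have

$$D^2\ge cn_1(\|h_x\|^2+\|h_y\|^2)\ge c\log n .$$

For different levels, this holds because the norms differ by a factor of at least $\sqrt2$. For equal levels, it follows from

$$\sqrt2=\|\psi'-\psi'(\cdot-Lm)\|\le L\|\psi'-\psi'(\cdot-m)\|,\qquad m\in\mathbb Z\setminus\{0\}.$$

By (A.14), $\Lambda_y-\Lambda_x=(\frac12+o(1))D^2+DZ$ with $Z$ standard Gaussian. So $P(\Lambda_x\ge\Lambda_y\mid S)\le n^{-c}$. There are at most $2^{\eta J+O(b)}$ such pairs, and the class is negligible.

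*3. Kept sites with an active neighbour in $\mathcal B^+\setminus\mathcal B$.* By (A.14) and the Cauchy–Schwarz inequality, an uncrowded site with such a neighbour is kept with probability at most $\Phi(\mu_{J'+1}-T_j)$. Since $\mu_{J'+1}^2<\lambda_{J'+1}=(1+o(1))\lambda_j$, this is at most $n^{-c}$. There are at most $2^{\eta J+O(b)}$ such sites, so the class is negligible.

*4. Inactive kept sites with no active neighbour in $\mathcal B^+$.* A site of this kind is kept with probability at most $\Phi(-T_j)$. By (A.2), level $j=J'-m$ contributes an expected squared norm of at most

$$C2^{3m}R_n\,e^{\lambda_j}\Phi(-T_j).$$

Since $\zeta\lambda_j\to0$, we have $e^{\lambda_j}\Phi(-T_j)\le C/T_j=o(1)$. For $m\ge6$, this quantity is also at most $e^{\lambda_j-\mu_j^2/18}\le e^{-\mu_j^2/36}$. Minkowski's inequality over the levels and (A.11) show that the class is negligible.

*5. Uncrowded active sites that lie in $\mathcal B^+\setminus\mathcal B$ or satisfy $\Lambda_x\le\lambda_j$.* Their functions $h_x$ have disjoint supports, so their squared norms add. For $j=J'-m$ with $m\ge0$, (A.14) bounds the probability that $\Lambda_x\le\lambda_j$ by

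$$\Phi\big(\lambda_j/\mu_j-\mu_j/2+C\zeta\mu_j\big).$$

For $m\ge6$ this is at most $e^{-\mu_j^2/18}$, and these levels contribute $o(R_n)$ by (A.11). For $0\le m\le5$, put $z=\sqrt{2\lambda_j}-\mu_j$. The argument of $\Phi$ equals

$$z\Big(1+\frac z{2\mu_j}\Big)+o(1).$$

The factor in parentheses is at least $1/2$, and $\mu_j\to\infty$. Treating $|z|\le\mu_j^{1/4}$ and $|z|>\mu_j^{1/4}$ separately, we see that the bound is $\Phi(z)+o(1)$. For $j>J'$, the trivial bound 1 also equals $\Phi(z)+o(1)$.

On the levels $J'-5\le j\le J'+b$, replacing $(\alpha',\eta')$ by $(\alpha,\eta)$ changes $z$ by $o(1)$ and $\|h_x\|^2$ by a factor $1+o(1)$. So this class contributes at most $(1+o(1))R_{n_1}$.

The five classes cover all errors, and Minkowski's inequality gives (A.13). □

**Proof of Corollary 4.2.** The first statement follows from Theorem 4.1 and (A.12). Note that

$$\frac{2s^*}{2s^*+1}=1-\frac\eta{1+2\alpha}.$$

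If $s<s^*$, part (b) shows that the ratio of the minimax risk to $R_n$ tends to infinity.

Let $s\ge s^*$ and $s>1/2$, and take $\delta$ as stated. If $s>s^*$, then $\varepsilon_n^2/R_n$ decreases polynomially. If $s=s^*$, it has order $(\log n)^{-2s/(2s+1)}$, and $2s/(2s+1)>1/2$. In both cases $\varepsilon_n^2/\delta=o(R_n)$.

Replacing $n$ by $(1-\delta)n$ changes $J$ by at most 1. It changes $\mu_j$ by $O(\delta\sqrt{\log n})=o(1)$ for $j\ge J-7$, and the lower levels contribute $o(R_n)$ to both sums. Hence $R_{(1-\delta)n}=(1+o(1))R_n$. Parts (a) and (c) complete the proof. □

**Proof of Lemma A.1.** After unfolding the periodization, it suffices to bound

$$\sum_{l\in\mathbb Z}2^j\Big|\int_{\mathbb R}u(2^ix-l)v(2^jx-k)\,dx\Big|$$

when $u$ and $v$ have unit $C^\beta$ norm. The factor at the finer scale has zero integral, so we may subtract a constant from the other factor. If $i\le j$, there are $O(1)$ non-zero terms, each $O(2^{-\beta(j-i)})$. If $i>j$, there are $O(2^{i-j})$ non-zero terms, each $O(2^{-(1+\beta)(i-j)})$. This proves (A.1). For (A.2), use the Cauchy–Schwarz inequality and the bounded overlap of the translates. □

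**Proof of Lemma A.2.** Put $\epsilon=p/Q$, so that $c_k=(1_{k\in T}-\epsilon)/(p(1-\epsilon))$. The variance formula for sampling without replacement gives $\operatorname{var}(\sum_{k\in T}x_k)\le\epsilon\sum x_k^2$. This proves (i).

For (ii), $\Gamma(0)=1$ is immediate. For $m\not\equiv0$, let $X=\sum_k1_{\{k,k-m\}\subset T}$. Then $\mathrm EX=p(p-1)/(Q-1)$, so $|\mathrm EX-\epsilon p|\le\epsilon$. Indicators of disjoint pairs have non-positive covariance, and each pair meets at most three pairs, itself included. Thus $\operatorname{var}X\le3Q\epsilon^2$. The claim follows from $\Gamma(m)=(X-\epsilon p)/(p(1-\epsilon))$. □

**Proof of Lemma A.3.** A window contains $2^{O(b)}$ sites. Any two of them are both active with probability at most $2^{-2(1-\eta)j+O(b)}$. This gives the bound on $\mathrm E\nu_j$, which is below $p_j/4$ because $b=o(j_1)$.

Expose one at a time the at most $2^{\eta j+O(b)}$ active sites with $|i-j|\le2b$. Moving one active site changes $\nu_j$ by at most $2^{O(b)}$. Two outcomes of an exposure can be coupled, by a transposition, so that the final sets differ by at most one such move. The Doob martingale therefore has increments at most $2^{O(b)}$, and the Azuma–Hoeffding inequality gives the second bound. □

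**Proof of Lemma A.4.** For (i), let $\Pi_k=P(I=k\mid X)$. The Bayes risk is $1-\mathrm E\Pi_I$, and

$$\Pi_I\le\exp\big\{\mu\big(\mu+Z_I-\max_{k\ne I}Z_k\big)\big\}.$$

The maximum is $\sqrt{2\log q}+o_P(1)$. So $\Pi_I\le e^{-\sqrt\mu}$ with probability at least $\Phi(\sqrt{2\log q}-\mu)-o(1)$, which proves (i).

For (ii), work under pure noise. Let $\ell_k(v)=\exp(\langle v,Z_k\rangle-|v|^2/2)$. The density of $Q_v$ is $\bar\ell(v)=q^{-1}\sum_k\ell_k(v)$, and

$$\mathrm{Hel}^2(Q_v,Q_{v'})\le\mathrm E\frac{(\bar\ell(v)-\bar\ell(v'))^2}{\bar\ell(v)}\le\|\bar\ell(v)-\bar\ell(v')\|_{L^4}^2\,\|\bar\ell(v)^{-1}\|_{L^2}.$$

By Jensen's inequality, the last factor is at most $\|\ell_1(v)^{-1}\|_{L^2}\le e^{3\mu^2}$. The differences $\ell_k(v)-\ell_k(v')$ are independent and centred, so the first factor is at most $\sqrt3\,q^{-1}\|\ell_1(v)-\ell_1(v')\|_{L^4}^2$.

Along the segment from $v$ to $v'$, the derivative of $\ell_1$ at a point $y$ is $\ell_1(y)\langle v'-v,Z_1-y\rangle$. By Hölder's inequality, its $L^4$ norm is at most $Ce^{C\mu^2}|v-v'|$. Integrating along the segment proves (ii). □
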